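# On-line Identification of Delayed Hammerstein Systems with Limited Memory

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Haar estimate of a Hammerstein non-linearity is recursive, takes little storage and handles a delay by shifting the output. On line, however, an input has to be remembered until its response arrives. We ask what accuracy can be obtained from $N$ measurements with $S$ bits of memory when the delay equals $D$, or is unknown and at most $D$. The non-linearity is Lipschitz and centred, the i.i.d. input has a density bounded above and below on an interval, and the noise is sub-Gaussian, white or coloured. The dynamics is stable, with a dominant term at the delay. We take $D\le N/8$ and $S\ge C\log^2N$, and put $B=NS/D$.

Up to logarithmic factors, the minimax error for a known delay is $N^{-1/3}+B^{-1/2}$ at a prescribed point and $N^{-1/3}+B^{-1/3}+S^{-1}$ in the $L^2$ and uniform norms. An unknown delay leaves the $L^2$ rate unchanged. It turns $B^{-1/2}$ into $B^{-1/3}$ at a point if $D^2\le NS$, and $B^{-1/3}$ into $B^{-1/4}$ in the uniform norm if $D^3\le NS$. Without these last two restrictions we determine in all six cases, up to logarithmic factors, the memory needed to retain the rate $N^{-1/3}$.

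KEY WORDS: Hammerstein system; non-parametric identification; Haar approximation; unknown delay; limited memory; minimax rate

## 1. INTRODUCTION

This paper concerns the amount of memory needed to recover the non-linearity of a Hammerstein system when the measurements are read once, in the order in which they occur.

Non-parametric identification of such systems goes back to Greblicki and Pawlak, who also gave recursive algorithms (References 1 and 2). Hasiewicz (Reference 3) proposed an estimate based on the Haar approximation. For Lipschitz characteristics it has the pointwise rate $N^{-1/3}$, which is optimal (Reference 4). He lists among its merits that it can be updated recursively, that it is stored as $O(N^{1/3})$ numbers, and that a known delay $d$ only requires pairing $x_k$ with $y_{k+d}$.

These merits interact. To form the pair $(x_k,y_{k+d})$ on line, one must carry $x_k$ through $d$ steps. If the delay is only known not to exceed $D$, the obvious remedy is to run $D$ copies of the estimate. We ask whether these costs can be avoided, and how much accuracy is lost when there is too little memory to pay them.

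The answer depends on the error criterion. Under the assumptions of Section 2, and ignoring logarithmic factors, the following memory is necessary and sufficient for the rate $N^{-1/3}$.

**Table I.** The memory $S^*$, in bits

| Error | Known delay $D$ | Unknown delay $\le D$ |
|---|---|---|
| At a prescribed point | $1+DN^{-1/3}$ | $D$ |
| $L^2$ norm | $D+N^{1/3}$ | $D+N^{1/3}$ |
| Uniform norm | $D+N^{1/3}$ | $\min\{DN^{1/3},N\}$ |

In the uniform norm, therefore, nothing is substantially more economical than running $D$ copies or storing all the data. In the $L^2$ norm an unknown delay costs essentially no extra memory. We also find the best rates for smaller memories, in two of the six cases under a restriction on $D$.

The closest work treats independent observations.

* Quan and Lin (Reference 5) showed that one-pass regression with error $\delta$ and smoothness $\beta$ needs memory of order $\delta^{-1/\beta}$. This corresponds to our term $S^{-1}$. Their model has no delay, and so none of the terms containing $B$.
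* References 6 and 7 treat regression when complete input-output pairs are distributed among machines. A known delay is closer to the situation in which inputs and outputs are held by different parties. That situation was studied for testing and correlation estimation in References 8 and 9, and for pointwise density estimation by Liu (Reference 10). From this literature we take the strong data processing argument and the device of recording only the indices of relevant inputs.
* References 11-13 give memory or communication lower bounds for finding one active regressor, coordinate or correlation among many. Our bound for an unknown delay adapts their approach, particularly that of Braverman *et al.* (Reference 12). Here the candidates are overlapping shifts of a single input sequence, and so are dependent.
* Recovery of a shift from a few Fourier coefficients appears in Reference 14. Medians of random sketches are a standard tool for data streams (Reference 15). We use both ideas to locate the delay.

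Section 2 states the problem and Section 3 recalls the Haar estimate. The algorithms are constructed in Section 4, their rates are derived in Section 5, and the lower bounds are given in Section 6. An example and conclusions follow. The longer proofs are in two appendices.

## 2. THE HAMMERSTEIN SYSTEM

The system operates in steady state and is described by

$$y_k=\sum_{p=0}^\infty\lambda_pR(x_{k-p})+z_k,\qquad z_k=\sum_{p=0}^\infty\omega_p\varepsilon_{k-p}.\tag{2.1}$$

Fix $A\ge1$ and $0\le\gamma<1$. We make four assumptions.

(*a*) The inputs $x_k$ are i.i.d. on $[0,1)$, with a density $f$ such that $1/A\le f\le A$.

(*b*) The $\varepsilon_k$ are i.i.d. and independent of the inputs, with $E\exp(t\varepsilon_k)\le\exp(t^2/2)$ for all real $t$. Moreover $\sum|\omega_p|\le A$.

(*c*) $|R(x)-R(v)|\le A|x-v|$ and $ER(x_k)=0$. In particular $|R|\le A$.

(*d*) $\sum|\lambda_p|\le A$, and for some $d$, called the delay, $\lambda_d=1$ and $|\lambda_p|\le\gamma$ for $p\ne d$.

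Apart from these conditions, $R$, $f$, the two impulse responses and the noise distribution are unknown. The convention $\lambda_d=1$ fixes the scale of $R$, which is otherwise not identifiable. Dominance of $\lambda_d$ is used only when $d$ is unknown. It holds with $\gamma=1/2$ for the dynamics simulated in Reference 3.

Let $1\le D\le N/8$. We say that the delay is *known* if $d=D$, and *unknown* if $d$ may be any of $1,\dots,D$.

An *algorithm with $S$ bits of memory*, $S\ge1$, is a recursion

$$M_k=\Phi_k(M_{k-1},x_k,y_k,\zeta_k)\in\{0,1\}^S,\qquad k=1,\dots,N,\tag{2.2}$$

with a fixed $M_0$ and an estimate $\hat R=\Psi(M_N)$. The $\zeta_k$ are independent random numbers, independent of the system. The measurable maps $\Phi_k$ and $\Psi$ are arbitrary. They may depend on $N,D,S,A,\gamma$ and on the error criterion, which is one of

$$\Delta_{\rm pt}=|\hat R(x^0)-R(x^0)|,\qquad \Delta_2=\|\hat R-R\|_{L^2[0,1)},\qquad \Delta_\infty=\sup_x|\hat R(x)-R(x)|.$$

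The point $x^0\in(0,1)$ is prescribed before the data are read.

For $\star\in\{{\rm pt},2,\infty\}$, the minimax error $\mathcal E_\star$ is the infimum of those $\delta$ for which some algorithm (2.2) satisfies $P\{\Delta_\star>\delta\}\le1/10$ for every admissible system with known delay. For an unknown delay it is denoted by $\mathcal E'_\star$. Clearly $\mathcal E'_\star\ge\mathcal E_\star$.

Throughout,

$$\ell=\ln N,\qquad B=NS/D.$$

One can think of $B$ as the number of bits which can be carried across the delay during the whole experiment. The positive constants $c,C,h_0,N_0$ depend only on $A$, $\gamma$ and $x^0$, and $c,C$ may change from line to line. We always assume $N\ge N_0$. *With high probability* means with probability tending to one as $N\to\infty$, uniformly over the admissible systems and the remaining parameters.

## 3. THE HAAR ESTIMATE

The Haar functions of scale $m$ divide $[0,1)$ into dyadic cells $I$ of length $h=2^{-m}$. In Sections 3-5 we require

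$$h\le h_0,\qquad Nh^3\ge\ell,\tag{3.1}$$

where $h_0\le1/2$ is sufficiently small. For a non-random set $\mathcal N$ of time instants and a lag $p$, the estimate of Reference 3 is

$$\hat R_p(x)=\frac{a_{I,p}}{b_I}\quad(x\in I),\qquad a_{I,p}=\sum_{k\in\mathcal N}1_I(x_k)\,y_{k+p},\qquad b_I=\sum_{k\in\mathcal N}1_I(x_k),\tag{3.2}$$

with $0/0=0$. We need its accuracy at all lags at once.

**Lemma 1**

*Let (3.1) hold and let $\mathcal N$ have at least $\ell/(4h^3)$ elements. Then, with high probability,*

$$\max_{1\le p\le D}\ \sup_x|\hat R_p(x)-\lambda_pR(x)|\le Ch.\tag{3.3}$$

*Proof:* See Appendix A.

In particular, (3.3) may be applied to a lag selected from the data.

## 4. IDENTIFICATION ALGORITHMS

### (*a*) Known delay: a thinned queue

Let $\tau=\lfloor Nh^3/\ell\rfloor$, so that $1\le\tau\le N/8$. Take for $\mathcal N$ the multiples of $\tau$ in $(N/2,N-D]$. There are at least $3N/(8\tau)-1\ge N/(4\tau)\ge\ell/(4h^3)$ of them.

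To compute (3.2) on one cell $I$ for one lag $p\le D$, keep a queue of the instants $k\in\mathcal N$ with $x_k\in I$. When $y_{k+p}$ arrives, update $a_{I,p}$ and $b_I$ and delete $k$.

At any moment the length of the queue is bounded by a binomial variable which does not depend on $p$. Its mean is at most

$$Ah(D/\tau+1)\le\mu:=A\bigl(1+2D\ell/(Nh^2)\bigr).$$

By Chernoff's bound it exceeds $10\mu\ell$ with probability at most $2^{-10\mu\ell}\le N^{-6}$. With high probability, a capacity of $\lceil10\mu\ell\rceil$ entries therefore suffices at all times and for all cells. At $C\ell$ bits per number, one queue with its two accumulators takes

$$C\ell^2\bigl(1+D\ell/(Nh^2)\bigr)\ \text{bits}.\tag{4.1}$$

### (*b*) Unknown delay: a Fourier sketch

The first half of the data is used to select a lag $\hat d$. Procedure (*a*) is then run with $p=\hat d$.

Call a function $u:[0,1)\to\{-1,0,1\}$ a *probe*, and put $g(u)=E\,u(x_k)R(x_k)$. Then $E\,u(x_k)y_{k+p}=\lambda_pg(u)$. We estimate these $D$ numbers without storing them separately.

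Take the first $T=\lfloor N/(4D)\rfloor$ consecutive time blocks $\mathcal B_t$ of length $2D$. For a frequency $\nu$ put

$$G(\nu)=\sum_{t=1}^T\Bigl(\sum_{k\in\mathcal B_t}u(x_k)e^{\mathrm i\nu k}\Bigr)\Bigl(\sum_{k\in\mathcal B_t}y_ke^{-\mathrm i\nu k}\Bigr).\tag{4.2}$$

Three complex accumulators compute $G(\nu)$ recursively, however long the delay. Draw $2\lceil20\ell\rceil+1$ groups of

$$J=\Bigl\lceil\Bigl(\frac{64A}{1-\gamma}\Bigr)^2+\frac{D\ell}{Nh^3}\Bigr\rceil\tag{4.3}$$

frequencies, all independent and uniform on $\{2\pi j/(4D):0\le j<4D\}$. The frequencies and their accumulators form the *sketch* of $u$. It takes

$$C\ell^2\bigl(1+D\ell/(Nh^3)\bigr)\ \text{bits}.\tag{4.4}$$

For $1\le p\le D$, average $\mathrm{Re}\,[G(\nu)e^{\mathrm i\nu p}]$ within each group. Let $\hat c_p(u)$ be the median of these averages divided by $T(2D-p)$.

**Lemma 2**

*Let (3.1) hold. Let $\mathcal U$ be a fixed family of at most $N$ probes, each with $P\{u(x_k)\ne0\}\le\alpha$, where $\alpha\ge h$. Then, with high probability, for all $u\in\mathcal U$ and $1\le p\le D$,*

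$$|\hat c_p(u)-\lambda_pg(u)|\le\tfrac14(1-\gamma)|g(u)|+C\sqrt{\alpha h^3}.\tag{4.5}$$

*Proof:* See Appendix A.

We choose $(\hat u,\hat d)$ to maximize $|\hat c_p(u)|$ over $u\in\mathcal U$ and $1\le p\le D$. The family $\mathcal U$ depends on the criterion.

* For $\Delta_{\rm pt}$, it consists of the indicator of the cell containing $x^0$.
* For $\Delta_\infty$, it consists of the indicators of all cells.
* For $\Delta_2$, it consists of 20 probes $\sum_I\sigma_I1_I$ with independent fair signs $\sigma_I$. The signs are drawn at the start and stored in $20/h$ bits.

### (*c*) Unknown delay: a sliding window

For $\Delta_\infty$ and a large memory there is another possibility. Let $n=\lceil\ell/(4h^3)\rceil$ and $\mathcal N=\{1,\dots,n\}$, so that $n+D\le N$. Store the cell numbers of $x_1,\dots,x_n$ and the $n$ most recent outputs. At time $n+p$ these determine $\hat R_p$. For $p=1,\dots,D$, retain the estimate with the largest uniform norm so far, and call the last one retained $\hat R_{\hat d}$. This takes

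$$C\ell^2/h^3\ \text{bits}.\tag{4.6}$$

### Precision

By Chebyshev's inequality, $\max_{k\le N}|y_k|\le N$ with high probability. All stored numbers are then $O(N^3)$, and $C\ell$ bits hold each of them to within $N^{-10}$. The accumulated rounding errors in (3.2) and (4.2) are $O(N^{-5})$. They are absorbed in (3.3) and (4.5), since $h\ge N^{-1/3}$. If a register or a queue overflows, the algorithm returns zero.

## 5. RATE OF CONVERGENCE

We first show that each algorithm has error at most $Ch$ with probability at least $0.9$. For a known delay, and whenever $\hat d=d$, this follows from (3.3). If $\hat d\ne d$, then (3.3) gives

$$|\hat R_{\hat d}(x)-R(x)|\le2|R(x)|+Ch.\tag{5.1}$$

It is therefore enough to show that a wrong lag is chosen only when $R$ itself is $O(h)$ in the relevant criterion.

For procedure (*c*), $\hat d\ne d$ implies $\|R\|_\infty-Ch\le\gamma\|R\|_\infty+Ch$, which is what we need.

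For procedure (*b*), put $g^*=\max_{u\in\mathcal U}|g(u)|$. If $\hat d\ne d$, then (4.5) gives

$$\Bigl(1-\frac{1-\gamma}4\Bigr)g^*-C\sqrt{\alpha h^3}\le\Bigl(\gamma+\frac{1-\gamma}4\Bigr)g^*+C\sqrt{\alpha h^3},$$

and hence

$$g^*\le C\sqrt{\alpha h^3}.\tag{5.2}$$

On a cell $I$, the function $R$ differs by at most $Ah$ from its conditional mean $g(1_I)/P\{x_k\in I\}$. Therefore

$$\sup_I|R|\le A|g(1_I)|/h+Ah.\tag{5.3}$$

For indicator probes we can take $\alpha=Ah$. Then (5.2) and (5.3) give $|R|\le Ch$ on every probed cell.

For the random probes, take $\alpha=1$ and apply Lemma 2 conditionally on the signs. The variable $Z=\sum_I\sigma_Ig(1_I)$ satisfies $EZ^4\le3(EZ^2)^2$. The Paley-Zygmund inequality gives $P\{Z^2\ge EZ^2/4\}\ge3/16$. With probability at least $1-(13/16)^{20}>0.98$ we thus have $\sum_Ig(1_I)^2\le4(g^*)^2$. In that case (5.2) and (5.3) yield

$$\|R\|_{L^2}^2\le Ch^{-1}\sum_Ig(1_I)^2+Ch^2\le Ch^2.$$

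This proves the claim.

Next we count the memory. One queue is needed for $\Delta_{\rm pt}$, and $1/h$ queues for the other criteria. An unknown delay adds $1$, $20$ or $1/h$ sketches for $\Delta_{\rm pt}$, $\Delta_2$ or $\Delta_\infty$ respectively. By (4.1) and (4.4), the total is at most

$$C\ell^2\Bigl(\frac1{h^{i}}+\frac{D\ell}{Nh^{j}}\Bigr).\tag{5.4}$$

For $\Delta_{\rm pt}$ we have $(i,j)=(0,2)$ with a known delay and $(0,3)$ with an unknown one. For $\Delta_\infty$ with an unknown delay, $(i,j)=(1,4)$. In the other three cases $(i,j)=(1,3)$.

These counts lead to the following rates, in which a prime again denotes an unknown delay:

$$\begin{aligned}
r_{\rm pt}&=N^{-1/3}+B^{-1/2},\\
r'_{\rm pt}&=N^{-1/3}+B^{-1/3},\\
r_2=r'_2=r_\infty&=N^{-1/3}+B^{-1/3}+S^{-1},\\
r'_\infty&=N^{-1/3}+\min\{B^{-1/4},S^{-1/3}\}+S^{-1}.
\end{aligned}\tag{5.5}$$

**Theorem 1**

*Let the assumptions of Section 2 hold and let $S\ge C\ell^2$. Then for each of the three criteria*

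$$\mathcal E_\star\le C\ell^2r_\star,\qquad \mathcal E'_\star\le C\ell^2r'_\star.$$

*Proof:* Let $r$ be the relevant rate. Choose a power of two $h$ in $[C_1\ell^2r,\,2C_1\ell^2r)$, where $C_1$ is a large constant. If $h>h_0$, the estimate $\hat R=0$ has error at most $A\le Ch$.

Otherwise (3.1) holds. Leave aside for a moment the case $r=r'_\infty$ with $S^{-1/3}<B^{-1/4}$. In all other cases $r\ge B^{-1/j}$, and $r\ge1/S$ whenever $i=1$. Hence $D\ell^3/(Nh^j)\le S/C_1$, and $\ell^2/h\le S/C_1$ when $i=1$. Together with $S\ge C\ell^2$, this makes (5.4) at most $S$. In the case left aside we use procedure (*c*), and (4.6) is at most $S$.

In every case the error is at most $Ch$ with probability at least $0.9$. □

## 6. OPTIMALITY OF THE RATES

There are two different obstacles to doing better. The first is that only $S$ bits about a block of $D$ inputs survive until the corresponding outputs begin to arrive. Together with the usual limits on sampling and on storing the estimate, it accounts for four of the six rates.

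**Theorem 2**

*Under the assumptions of Section 2, for all $S\ge1$ and $1\le D\le N/8$,*

$$\mathcal E_{\rm pt}\ge c\,r_{\rm pt},\qquad \min\{\mathcal E_2,\mathcal E'_2,\mathcal E_\infty\}\ge c\,r_2.$$

*Proof:* See Appendix B.

The second obstacle is that the information retained about the outputs has to be shared among all possible delays. For the uniform norm it must also be shared among all possible locations of a detail of $R$.

**Theorem 3**

*Under the assumptions of Section 2, for all $S\ge1$ and $1\le D\le N/8$,*

$$\mathcal E'_{\rm pt}\ge\frac c{\sqrt\ell}\min\{B^{-1/3},(NS)^{-1/6}\},\qquad \mathcal E'_\infty\ge\frac c{\sqrt\ell}\min\{B^{-1/4},(NS)^{-1/6}\}.\tag{6.1}$$

*Consequently $\mathcal E'_{\rm pt}\ge c\,r'_{\rm pt}/\sqrt\ell$ if $D^2\le NS$, and $\mathcal E'_\infty\ge c\,r'_\infty/\sqrt\ell$ if $D^3\le NS$.*

*Proof:* See Appendix B.

The last two restrictions are not needed to determine the memory required for the classical rate.

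**Corollary**

*Let the assumptions of Section 2 hold. Let $\mathcal E$ be any of the six minimax errors and $S^*$ the corresponding entry of Table I. If $S\ge C\ell^2S^*$, then $\mathcal E\le C\ell^2N^{-1/3}$. Conversely, if $\mathcal E\le\kappa N^{-1/3}$ with $\kappa\ge1$, then $S\ge cS^*/(\kappa^6\ell^3)$.*

*Proof:* For $S\ge S^*$ the relevant rate in (5.5) is at most $3N^{-1/3}$, so Theorem 1 gives the first part. In the four cases of Theorem 2, the converse follows by comparing each term of the rate with $C\kappa N^{-1/3}$. In the other two cases, (6.1) forces

$$S\ge cDN^{j/3-1}/(\kappa^j\ell^{j/2})\qquad\text{or}\qquad S\ge cN/(\kappa^6\ell^3),$$

with $j=3$ for $\Delta_{\rm pt}$ and $j=4$ for $\Delta_\infty$. In both cases $S^*=\min\{DN^{j/3-1},N\}$. □

## 7. EXAMPLE

Take $S=N^{1/3}$, which is about the memory occupied by a single Haar estimate. We omit logarithmic factors.

For $D=N^{1/3}$ we have $B=N$. Five of the six minimax errors are then $N^{-1/3}$, but the uniform error with an unknown delay is $N^{-1/4}$.

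For $D=N^{4/9}$ we have $B=N^{8/9}$, and the memory is much shorter than the delay. With a known delay, the value at a prescribed point is still recovered at the rate $N^{-1/3}$. With an unknown delay, the uniform error is $N^{-2/9}$. The other four errors are $N^{-8/27}$.

In both cases $D^3\le NS$, so all these exponents are exact.

## 8. CONCLUDING REMARKS

With unlimited memory, all six problems have the rate $N^{-1/3}$ up to logarithmic factors. A memory limit separates them by powers of $N$. The main conclusions are as follows.

1. For a known delay, the Haar estimate applied to suitably thinned data is optimal up to logarithmic factors.
2. For an unknown delay, a Fourier sketch attains the same $L^2$ rate. For the other two criteria a loss is in general unavoidable.
3. The algorithms need no knowledge of the noise filter. The lower bounds already hold for white Gaussian noise and a pure delay.

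The results have the following limitations.

1. For an unknown delay, we have not determined the whole trade-off at a point when $D^2>NS$, or in the uniform norm when $D^3>NS$. The theorems and Table I remain valid there, but the upper and lower bounds on the error can differ by a power of $N$.
2. The logarithmic factors have not been optimized.
3. The assumptions on the input, the noise and the non-linearity are stronger than those under which consistency is proved in Reference 3.
4. The lower bounds concern the worst case. The characteristics used for Theorem 3 vanish outside one short interval and so give little indication of the delay.

## APPENDIX A

We use Bernstein's inequality in moment form (Reference 16, Theorems 2.3 and 2.10). If at most $n$ independent centred variables satisfy $E|\xi_k|^j\le\alpha\,j!\,C^j$ for all integers $j\ge2$, then for $q\ge2$

$$\Bigl(E\Bigl|\sum_k\xi_k\Bigr|^q\Bigr)^{1/q}\le C'\bigl(\sqrt{n\alpha q}+q\bigr),\tag{A.1}$$

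where $C'$ depends only on $C$.

### A. A deviation bound

Let $u$ be a probe with $P\{u(x_k)\ne0\}\le\alpha$. Let $\mathcal N$ be a non-random set of at most $n$ instants, where $n\alpha\ge\ell$. Put $\lambda_p=0$ for $p<0$. We claim that for each integer $p$, with probability at least $1-N^{-5}$,

$$\Bigl|\sum_{k\in\mathcal N}\bigl[u(x_k)y_{k+p}-\lambda_pg(u)\bigr]\Bigr|\le C\sqrt{n\alpha\ell}.\tag{A.2}$$

By (2.1), the sum equals $\sum_i\lambda_iU_i+\sum_i\omega_iU'_i$, where

$$U_i=\sum_{k\in\mathcal N}\bigl[u(x_k)R(x_{k+p-i})-g(u)1_{\{i=p\}}\bigr],\qquad U'_i=\sum_{k\in\mathcal N}u(x_k)\varepsilon_{k+p-i}.$$

All the summands are centred and satisfy the moment condition of (A.1). Within each $U'_i$, and within $U_p$, they are independent.

For $i\ne p$, two distinct summands of $U_i$ share an input only if their indices differ by $|p-i|$. Splitting $\mathcal N$ according to the parity of $\lfloor k/|p-i|\rfloor$ therefore writes $U_i$ as two sums of independent terms.

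Both impulse responses are absolutely summable. Thus (A.1) and Minkowski's inequality bound the $L^q$ norm of the whole sum by $C(\sqrt{n\alpha q}+q)$. Markov's inequality with $q=5\ell$ gives (A.2).

### B. Proof of Lemma 1

Let $n=\#\mathcal N$ and $\alpha=P\{x_k\in I\}\ge h/A$. Then $\ell/(n\alpha)\le4Ah^2\le1$. By (A.2) and Bernstein's inequality for $b_I$, with probability at least $1-2N^{-5}$,

$$\Bigl|\frac{a_{I,p}}{n\alpha}-\lambda_p\frac{g(1_I)}\alpha\Bigr|\le Ch,\qquad\Bigl|\frac{b_I}{n\alpha}-1\Bigr|\le Ch\le\frac12.$$

The number $g(1_I)/\alpha$ has modulus at most $A$ and is within $Ah$ of $R(x)$ for every $x\in I$. Dividing gives the required bound for this cell and this lag. There are at most $N^2$ pairs $(I,p)$, so a union bound completes the proof. □

### C. Proof of Lemma 2

Fix $u$. For $|p|<2D$, let $\Gamma_p$ be the sum of $u(x_k)y_{k+p}$ over those $k$ for which $k$ and $k+p$ lie in the same block $\mathcal B_t$. It has $n_p=T(2D-|p|)\le N$ terms, and $n_p\ge N/8$ for $1\le p\le D$.

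Since $N\alpha\ge Nh\ge\ell$, the bound (A.2) applies with $n=N$. Outside an event of probability at most $4DN^{-5}$, it gives

$$\max_p|\Gamma_p-n_p\lambda_pg(u)|\le C\sqrt{N\alpha\ell},\qquad \|\Gamma\|:=\Bigl(\sum_p\Gamma_p^2\Bigr)^{1/2}\le NA|g(u)|+C\sqrt{DN\alpha\ell}.\tag{A.3}$$

Expanding (4.2), we obtain $G(\nu)=\sum_{|p|<2D}\Gamma_pe^{-\mathrm i\nu p}$. These lags are distinct modulo $4D$. Conditionally on the data, a random frequency therefore satisfies

$$E_\nu\,G(\nu)e^{\mathrm i\nu p}=\Gamma_p,\qquad E_\nu|G(\nu)|^2=\|\Gamma\|^2.$$

By Chebyshev's inequality, each group average is within $2\|\Gamma\|/\sqrt J$ of $\Gamma_p$ with probability at least $3/4$. There are at least $40\ell$ independent groups. By Hoeffding's inequality, their median has the same accuracy except with probability at most $e^{-40\ell/8}=N^{-5}$.

Combining this with (A.3) and dividing by $n_p$, we find

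$$|\hat c_p(u)-\lambda_pg(u)|\le\frac{16A|g(u)|}{\sqrt J}+C\sqrt{\frac{\alpha\ell}N\Bigl(1+\frac DJ\Bigr)}.$$

By (3.1) and (4.3), this implies (4.5). A union bound over $u$ and $p$ completes the proof. □

## APPENDIX B

Throughout this appendix the inputs are uniform and

$$y_k=R(x_{k-d})+z_k,$$

with independent standard normal $z_k$. We write $\mathsf I$ for mutual information and $\mathrm{KL}$ for Kullback-Leibler divergence, both in nats. When time is divided into blocks, the last block is completed by freezing the state after time $N$.

For an interval $I\subset[0,1)$ of length $h$, not necessarily dyadic, define $\psi_I$ as follows. It vanishes outside $I$, has slope $+1$ on the first and last quarters of $I$, and has slope $-1$ on the middle half. It is continuous and odd about the midpoint of $I$, and

$$\max|\psi_I|=h/4,\qquad\int\psi_I=0,\qquad\int\psi_I^2=h^3/48.$$

We use $K$ disjoint intervals of length $h$ and call the resulting functions $\psi_1,\dots,\psi_K$. For $\Delta_{\rm pt}$ we take $K=1$ and place the interval so that $\psi_1(x^0)=h/4$, which is possible for small $h$. All the systems below satisfy (*a*)-(*d*).

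### A. Proof of Theorem 2

Let $d=D$ and $R_\theta=\sum_j\theta_j\psi_j$, with $\theta$ uniform on $\{-1,1\}^K$. We shall show that every algorithm (2.2) satisfies

$$\mathsf I(\theta;M_N)\le\min\{S,\ NKh^3,\ Bh^2\}.\tag{B.1}$$

The first bound holds because $M_N$ takes at most $2^S$ values. For the other two, recall that mutual information is at most the average divergence from any law which does not depend on $\theta$. Comparing the law of all the inputs and the $N$ outputs with their law for $R=0$ gives the divergence $NKh^3/96$. This proves the second bound. The third takes three steps.

*1. One measurement.* Let $Y=R_\theta(X)+Z$, where $Z$ is standard normal with density $\varphi$ and independent of $X$. For $X$ with the uniform law $\mu_0$, the density $\bar p$ of $Y$ does not depend on $\theta$, because each $\psi_j$ is odd. By Jensen's inequality $\bar p\ge e^{-h^2/32}\varphi$.

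If $X$ has another law $\mu_1$, the density $p_1$ of $Y$ satisfies

$$p_1(y)-\bar p(y)=\int\bigl[\varphi(y-R_\theta(x))-\varphi(y)\bigr]\,(\mu_1-\mu_0)(dx).$$

Also $\int[\varphi(y-a)-\varphi(y)]^2\varphi(y)^{-1}dy=e^{a^2}-1$. The inequalities of Minkowski and Pinsker now give

$$\mathrm{KL}(p_1\|\bar p)\le\int\frac{(p_1-\bar p)^2}{\bar p}\le e^{h^2/32}\bigl(e^{h^2/16}-1\bigr)\|\mu_1-\mu_0\|_1^2\le h^2\,\mathrm{KL}(\mu_1\|\mu_0).$$

Hence $\mathsf I(U;Y)\le h^2\,\mathsf I(U;X)$ for every Markov chain $U\to X\to Y$ with $X$ uniform.

*2. One block.* Fix $\theta$. Let $(X_i,Y_i)$, $i\le D$, be independent copies of this pair, and let $W$ be a randomized $S$-bit function of $X_1,\dots,X_D$. The usual tensorization argument (see References 8-10) gives

$$\begin{aligned}\mathsf I(W;Y_1,\dots,Y_D)&=\sum_i\mathsf I(W,Y_{<i};Y_i)\le h^2\sum_i\mathsf I(W,Y_{<i};X_i)\\&\le h^2\sum_i\mathsf I(W,X_{<i};X_i)=h^2\,\mathsf I(W;X_1,\dots,X_D)\le h^2S\ln2.\end{aligned}\tag{B.2}$$

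*3. The whole record.* Divide time into $T=\lceil N/D\rceil\le9N/(8D)$ blocks of length $D$. Let $\mathbf x_t$ and $\mathbf y_t$ be the inputs and outputs in block $t$, and let $W_t=M_{tD}$. Consider the record

$$\mathbf y_1,\ (W_1,\mathbf y_2),\ \dots,\ (W_T,\mathbf y_{T+1}).$$

Let $P_\theta$ be its law for the system with characteristic $R_\theta$. Let $Q$ be its law when the outputs are i.i.d. with density $\bar p$ and independent of the inputs. The first entry has the same distribution under both.

Condition on the record up to and including $\mathbf y_t$. Because the delay is $D$, this part of the record is independent of $\mathbf x_t$. Under both laws, therefore, $\mathbf x_t$ is uniform and $W_t$ is the same randomized function of it.

Under $P_\theta$, the block $\mathbf y_{t+1}$ is $R_\theta(\mathbf x_t)$ plus fresh noise. Under $Q$ it has the same marginal law but is independent of $W_t$. The conditional divergence of the pair $(W_t,\mathbf y_{t+1})$ is thus a mutual information of the form (B.2). By the chain rule,

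$$\mathrm{KL}(P_\theta\|Q)\le Th^2S\ln2\le Bh^2.$$

Since $W_T=M_N$, this proves (B.1).

*Error at a point.* Let $K=1$. If $\mathcal E_{\rm pt}<h/4$, then for some algorithm the sign of $\hat R(x^0)$ equals $\theta$ with probability at least $0.9$. Fano's inequality gives $\mathsf I(\theta;M_N)>1/3$. For $h=c\max\{N^{-1/3},B^{-1/2}\}$ with $c$ small, this contradicts (B.1). Hence $\mathcal E_{\rm pt}\ge c\,r_{\rm pt}$.

*Error in norm.* Let $h=1/K$ and suppose that $\mathcal E_2<h/30$. Choose $\hat\theta$ so that $R_{\hat\theta}$ is nearest to $\hat R$ in $L^2$. Then $\|R_{\hat\theta}-R_\theta\|_{L^2}\le2\Delta_2$, and each wrong sign contributes $h^3/12$ to the square of this distance.

For a suitable algorithm, at most $K/10$ signs are therefore wrong with probability at least $0.9$. The average probability of a wrong sign is then at most $0.2$. Independence of the $\theta_j$, Fano's inequality and concavity of entropy give

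$$\mathsf I(\theta;M_N)\ge\sum_j\mathsf I(\theta_j;M_N)>K/6.$$

By (B.1), it follows that $\min\{Sh,Nh^3,Bh^3\}>1/6$. This is false for $K=\lceil6\min\{S,N^{1/3},B^{1/3}\}\rceil$. Hence $\mathcal E_2\ge c\,r_2$. Both $\mathcal E'_2$ and $\mathcal E_\infty$ are at least $\mathcal E_2$. □

### B. Proof of Theorem 3

Let $j=3$ for $\Delta_{\rm pt}$ and $j=4$ for $\Delta_\infty$. For a small constant $c_1$ put

$$h=c_1\ell^{-1/2}\min\{B^{-1/j},(NS)^{-1/6}\}.$$

If $h\le N^{-1/3}$, then (6.1) follows from Theorem 2. Assume therefore that $h>N^{-1/3}$. Take $K=1$ when $j=3$ and $K=\lfloor1/h\rfloor$ when $j=4$, and set

$$w=\bigl\lfloor1/(16h^3\ell^2)\bigr\rfloor,\qquad H=\min\{DK,w\},\qquad s=\sqrt{wh^3\ell}.$$

Since $N^{-1/3}<h\le N^{-1/6}$, for large $N$ we have

$$H\le w\le N,\qquad hw\ge\ell,\qquad s^2\le1/(16\ell).\tag{B.3}$$

Moreover, for small $c_1$,

$$NSh^3\ell/H\le\max\{2Bh^j\ell,\ 32NSh^6\ell^3\}\le10^{-4}.\tag{B.4}$$

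Choose any $H$ pairs $\theta=(d,q)$ in $\{1,\dots,D\}\times\{1,\dots,K\}$. Let $P_\theta$ now refer to the system $y_k=\psi_q(x_{k-d})+z_k$, and $P_0$ to the system with $R=0$. We show that, for some $\theta$, the laws of $M_N$ under $P_0$ and $P_\theta$ are close. Divide time into $T=\lceil N/w\rceil\le2N/w$ blocks of length $w$, and let $W_t=M_{tw}$.

*1. The matrix of shifted signals.* Let $V_t$ be the $w\times H$ matrix with entries $\psi_q(x_{k-d})$. Its rows correspond to the instants $k$ of block $t$, and its columns to the pairs $\theta=(d,q)$.

We use the matrix Bernstein inequality (Reference 17, Theorem 1.6). If $Z_i$ are finitely many independent centred $w\times H$ matrices with operator norms at most $b$, then

$$P\Bigl\{\Bigl\|\sum Z_i\Bigr\|\ge s\Bigr\}\le(w+H)\exp\Bigl(-\frac{s^2/2}{v+bs/3}\Bigr),$$

where $v=\max\{\|\sum EZ_iZ_i^{\mathsf T}\|,\ \|\sum EZ_i^{\mathsf T}Z_i\|\}$.

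Let $Z_i$ retain those entries of $V_t$ for which $k-d=i$, with zeros elsewhere. It is centred and depends only on $x_i$. It has at most one non-zero entry in each column. The same is true of each row, because the $\psi_q$ are non-zero on disjoint intervals. Hence $\|Z_i\|\le h/4$, and

$$\sum_iEZ_iZ_i^{\mathsf T}=\frac{Hh^3}{48}\,\mathrm{Id},\qquad\sum_iEZ_i^{\mathsf T}Z_i=\frac{wh^3}{48}\,\mathrm{Id}.$$

By (B.3), $hs\le wh^3$, so that $v+bs/3\le5wh^3/48$. It follows that $P\{\|V_t\|\ge s\}\le2wN^{-4}$. Outside an event of probability at most $4N^{-3}$, we have $\|V_t\|\le s$ for all $t$. In the next two steps we condition on an input sequence with this property.

*2. One block.* Condition also on $W_1,\dots,W_{t-1}$. Then $W_t$ is a randomized function of the output block $\mathbf y_t$. This block has law $N(0,\mathrm{Id})$ under $P_0$ and $N(V_t\mathbf e_\theta,\mathrm{Id})$ under $P_\theta$, where $\mathbf e_\theta$ is a coordinate vector.

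As in the reduction of regression to mean estimation (References 12 and 18), represent it as

$$\mathbf y_t=s^{-1}V_t\,\xi+\xi',\qquad\xi'\sim N\bigl(0,\ \mathrm{Id}-s^{-2}V_tV_t^{\mathsf T}\bigr).$$

Here $\xi\in\mathbb R^H$ is independent of $\xi'$. Its law is $N(0,\mathrm{Id})$ under $P_0$ and $N(s\mathbf e_\theta,\mathrm{Id})$ under $P_\theta$. The conditional likelihood ratio of $W_t$ is therefore

$$L_{\theta,t}=E_0\{\exp(s\xi_\theta-s^2/2)\mid W_t\}.$$

The truncated function $\beta(a)=\min\{\exp(sa-s^2/2),\,e\}$ has Lipschitz constant $es$. For a standard normal $Z$, (B.3) gives

$$\delta:=1-E_0\beta(\xi_\theta)\le P\{Z>1/s-s/2\}\le e^{-1/(8s^2)}\le N^{-2}.$$

Write $L_{\theta,t}-1=U+U'$, where $U=E_0\{\beta(\xi_\theta)\mid W_t\}-E_0\beta(\xi_\theta)$. The variable $U'+\delta$ is non-negative with mean $\delta$, so $E_0|U'|\le2\delta$.

Gaussian concentration for Lipschitz functions (Reference 16, Theorem 5.5) gives

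$$\ln E_0\exp\{a[\beta(\xi_\theta)-E_0\beta(\xi_\theta)]\}\le a^2e^2s^2/2\qquad\text{for all real }a.$$

Let $\mathcal D$ be the divergence of the $P_0$-law of $\xi_\theta$ given $W_t$ from $N(0,1)$. The variational inequality for divergence yields $aU\le\mathcal D+a^2e^2s^2/2$ for all $a$. Hence $U^2\le2e^2s^2\mathcal D$, and

$$E_0U^2\le2e^2s^2\,\mathsf I_0(\xi_\theta;W_t).$$

Under $P_0$ the coordinates of $\xi$ are independent, so

$$\sum_\theta\mathsf I_0(\xi_\theta;W_t)\le\mathsf I_0(\xi;W_t)\le S.$$

Finally, considering separately the cases $|U|\ge|U'|$ and $|U|<|U'|$, we obtain

$$\bigl(1-\sqrt{L_{\theta,t}}\bigr)^2\le\min\{|L_{\theta,t}-1|,\ |L_{\theta,t}-1|^2\}\le4U^2+2|U'|.$$

Since $8e^2<60$, these bounds give

$$\frac1H\sum_\theta E_0\bigl(1-\sqrt{L_{\theta,t}}\bigr)^2\le\frac{60s^2S}H+\frac4{N^2}.\tag{B.5}$$

*3. Combining the blocks.* We need a form of the known subadditivity of Hellinger distance (compare Reference 12, Lemma 2), and include a proof.

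Let $F(a)=(1-a)_+^2$. Let $\eta\ge0$ be a random variable with $E\eta^2=1$, so that $E(1-\eta)=\frac12E(1-\eta)^2$. For $0\le a\le1$,

$$EF(a\eta)\le E(1-a\eta)^2=(1-a)^2+aE(1-\eta)^2.$$

For $a>1$ we have $F(a\eta)\le(1-\eta)^2$. In both cases $EF(a\eta)\le F(a)+E(1-\eta)^2$.

The likelihood ratio of $(W_1,\dots,W_T)$ is $L_\theta=\prod_tL_{\theta,t}$. Applying the last inequality conditionally, for $t=1,\dots,T$ in turn, gives

$$E_0F\bigl(\sqrt{L_\theta}\bigr)\le\sum_tE_0\bigl(1-\sqrt{L_{\theta,t}}\bigr)^2.$$

The total variation distance between the two laws of $(W_1,\dots,W_T)$ is therefore

$$E_0(1-L_\theta)_+\le2E_0\bigl(1-\sqrt{L_\theta}\bigr)_+\le2\Bigl[\sum_tE_0\bigl(1-\sqrt{L_{\theta,t}}\bigr)^2\Bigr]^{1/2}.\tag{B.6}$$

*4. Conclusion.* Average (B.6) over $\theta$, using (B.5) and Jensen's inequality. Then average over the inputs, whose law is the same for all the systems. By (B.4), the mean total variation distance between the laws of $M_N$ under $P_0$ and $P_\theta$ is at most

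$$2\bigl(120NSh^3\ell/H+8/N\bigr)^{1/2}+4N^{-3}<\tfrac12.$$

Choose $\theta=(d,q)$ for which the distance is below $1/2$. Let $x^*$ be the point at which $\psi_q=h/4$, so that $x^*=x^0$ in the pointwise problem.

Suppose that the error were below $h/8$ with probability at least $0.9$ for both systems. The event $\{|\hat R(x^*)|<h/8\}$ would then have probability at least $0.9$ under $P_0$ and at most $0.1$ under $P_\theta$. This is impossible, so the minimax error is at least $h/8$. This proves (6.1).

The inequality $B^{-1/3}\le(NS)^{-1/6}$ is equivalent to $D^2\le NS$, and $B^{-1/4}\le(NS)^{-1/6}$ is equivalent to $D^3\le NS$. The terms $N^{-1/3}$ in $r'_{\rm pt}$ and $N^{-1/3}+S^{-1}$ in $r'_\infty$ are supplied by Theorem 2. This proves the last assertion. □

## REFERENCES

1. Greblicki, W. and M. Pawlak, 'Identification of discrete Hammerstein systems using kernel regression estimates', *IEEE Trans. Automatic Control*, **31**, 74-77 (1986).
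2. Greblicki, W. and M. Pawlak, 'Recursive non-parametric identification of Hammerstein systems', *J. Franklin Inst.*, **326**, 461-481 (1989).
3. Hasiewicz, Z., 'Hammerstein system identification by the Haar multiresolution approximation', *Int. J. Adaptive Control and Signal Processing*, **13**, 691-717 (1999).
4. Stone, C. J., 'Optimal rates of convergence for nonparametric estimators', *Ann. Statist.*, **8**, 1348-1360 (1980).
5. Quan, M. and Z. Lin, 'Optimal one-pass nonparametric estimation under memory constraint', arXiv:2208.08668 (2022).
6. Zhu, Y. and J. Lafferty, 'Distributed nonparametric regression under communication constraints', arXiv:1803.01302 (2018).
7. Szabó, B. and H. van Zanten, 'Adaptive distributed methods under communication constraints', arXiv:1804.00864 (2018).
8. Ahlswede, R. and I. Csiszár, 'Hypothesis testing with communication constraints', *IEEE Trans. Information Theory*, **32**, 533-542 (1986).
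9. Hadar, U., J. Liu, Y. Polyanskiy and O. Shayevitz, 'Communication complexity of estimating correlations', *Proc. ACM Symp. Theory of Computing*, 2019.
10. Liu, J., 'A few interactions improve distributed nonparametric estimation, optimally', arXiv:2107.00211 (2021).
11. Steinhardt, J. and J. Duchi, 'Minimax rates for memory-bounded sparse linear regression', *Proc. Conf. Learning Theory*, 2015.
12. Braverman, M., A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff, 'Communication lower bounds for statistical estimation problems via a distributed data processing inequality', arXiv:1506.07216 (2015).
13. Dagan, Y. and O. Shamir, 'Detecting correlations with little memory and communication', arXiv:1803.01420 (2018).
14. Ohlsson, H., Y. C. Eldar, A. Y. Yang and S. S. Sastry, 'Compressive shift retrieval', arXiv:1303.4996 (2013).
15. Alon, N., Y. Matias and M. Szegedy, 'The space complexity of approximating the frequency moments', *J. Comput. System Sci.*, **58**, 137-147 (1999).
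16. Boucheron, S., G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.
17. Tropp, J. A., 'User-friendly tail bounds for sums of random matrices', *Found. Comput. Math.*, **12**, 389-434 (2012).
18. Zhang, Y., J. C. Duchi, M. I. Jordan and M. J. Wainwright, 'Information-theoretic lower bounds for distributed statistical estimation with communication constraints', *Advances in Neural Information Processing Systems*, **26** (2013).
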